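# The sharp exponential growth of the number of solutions of semilinear elliptic equations with polynomial nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions of $-\Delta u=\lambda f(u)$ with zero boundary values on a box in $\mathbb R^n$, $n\ge2$, where $f$ is a polynomial with constant coefficients. For a large class of $f$, the logarithm of the number of solutions, counted at fixed amplitude and resolution, has exact order $\lambda^{n/2}$. The class contains every Allen–Cahn cubic with unequal wells and, in subcritical dimensions, $u^2-1$ and $u^3-u$. For almost every dissipative polynomial with $f(0)=0$, this growth occurs if and only if the primitive of $f$ takes positive values on both half-lines. We also prove that the bounded entire solutions have positive topological entropy under translations. The solutions are networks of spikes. A multilevel pigeonhole argument keeps the spike spacing independent of the size of the network.

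## 1. Introduction

Steady states of reaction–diffusion and field equations are often far from unique, and many numerical methods try to collect as many as possible. Whether such a search can be completed depends first on how many solutions there are. We study this for

$$-\Delta u=\lambda f(u)\ \text{ in }\Omega=\prod_{k=1}^n(0,l_k),\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$

where $n\ge2$ and $f$ is a real polynomial. Hu, Li, Xu and Ying [1] developed a deflation method for such models, based on randomized neural networks. They ask *how large the solution set is, and whether a computation can produce all of it.*

In one dimension the equation is integrable, and for $f=u-u^3$ the count has order $\lambda^{1/2}$ [2]. In higher dimensions, minimax theory gives $c\lambda^{n/2}$ solutions for the same $f$ [3]. Dancer and Yan [4] proved that the count is unbounded for superlinear problems of Ambrosetti–Prodi type. For a related Neumann problem, Lin, Ni and Wei [5] and Ao, Wei and Zeng [6] found a solution for each number of spikes, reaching $c\lambda^{n/2}$ in [6]. For constant coefficients on a box, the published lower bounds known to us that hold for all large $\lambda$ are at most powers of $\lambda$.

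Exponential multiplicity is known when oscillating coefficients pin the spikes [7, 8, 9]. Turaev and Zelik [10] obtained positive space-time entropy without pinning for a one-dimensional evolution equation. For autonomous elliptic equations, the closest constructions are the spike chains of Malchiodi [11] and the balanced networks of [12, 13], from which we take the idea of balancing forces along a graph. The new difficulty is that a local change in an unpinned network causes a slowly decaying strain, so changes made with positive density may accumulate without bound.

The main contributions are as follows:

1. We prove that (1) has at least $\exp(c\lambda^{n/2})$ uniformly bounded, uniformly separated solutions. This order is optimal.
2. We prove positive entropy per unit volume for the entire solutions whenever there is a non-degenerate ground state.
3. For almost every polynomial in two natural families, we decide exactly when the growth in item 1 occurs.

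Section 2 states the results and analyses the boundary layer. Section 3 reduces the equation to a discrete system. Section 4 gives the multilevel argument and completes the proofs. Examples and a conclusion follow in Sections 5 and 6.

## 2. Model description

### 2.1. Assumptions and main results

Put $F(s)=\int_0^sf$. Let $\mathcal N(\lambda;K,\delta)$ be the largest number of classical solutions of (1) that satisfy $\|u\|_\infty\le K$ and are pairwise at distance at least $\delta$ in $L^\infty$. We use the following assumptions.

- **(H1)** There is $\beta$ with $f(\beta)=0>f'(\beta)$. The equation $-\Delta w=f(\beta+w)$ has a positive radial solution in $\mathbb R^n$ tending to zero, and the $L^2$ kernel of $\Delta+f'(\beta+w)$ is spanned by $\partial_1w,\dots,\partial_nw$.
- **(H2)** $\beta<0$, $f(0)\le0$, and $F(s)<F(\beta)$ for $\beta<s\le0$.
- **(H2′)** $\beta=0$ and $f$ is odd.

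**Theorem 1.** *Assume (H1) and either (H2) or (H2′). There are $K_0,\delta_0,c>0$ such that, for $K\ge K_0$, $0<\delta\le\delta_0$ and all large $\lambda$,*
$$c\lambda^{n/2}\le\log\mathcal N(\lambda;K,\delta)\le C_{K,\delta}\lambda^{n/2}.$$

**Theorem 2.** *Assume (H1). There are $K_0,\delta_0,c>0$ with the following property. For every large $r$, the equation $-\Delta u=f(u)$ has at least $e^{cr^n}$ solutions on $\mathbb R^n$, with $\beta<u\le K_0$, that are pairwise $\delta_0$-separated in $L^\infty([0,r]^n)$. Thus translations act with positive topological entropy on the entire solutions satisfying $\beta\le u\le K_0$.*

**Theorem 3.** *Let $f=\alpha_1u+\dots+\alpha_pu^p$ have degree $p\ge2$. Suppose that either $p$ is odd and $\alpha_p<0$, or $p$ is even and $(n-2)p<n+2$.*

(i) *For almost every such $f$ whose primitive $F$ takes positive values on both half-lines, the conclusion of Theorem 1 holds.*

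(ii) *If $F\le0$ on one half-line, no solution changes sign, and $\log\mathcal N(\lambda;K,\delta)=O(\lambda^{(n-1)/2}\log\lambda)$.*

**Remark.** Under Theorem 1, any list that approximates every solution within $\delta_0/3$ has at least $\exp(c\lambda^{n/2})$ entries. A mesh resolving the scale $\lambda^{-1/2}$ has $O(\lambda^{n/2})$ nodes. Finding all solutions therefore has cost exponential in the size of that mesh, whatever the method.

### 2.2. Upper bounds and the dichotomy

Boundary estimates in a box will always be obtained by odd reflection. In particular, $\|u\|_\infty\le K$ gives $|\nabla u|\le C\sqrt\lambda$. Sample $u$ on a grid of mesh $c\delta\lambda^{-1/2}$ and round the values to multiples of $\delta/4$. Solutions at distance $\delta$ give different samples. This proves the upper bound in Theorem 1.

*Proof of Theorem 3, assuming Theorem 1.* We may replace $u$ by $-u$ throughout.

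(ii) Let $F\le0$ on $(-\infty,0]$, and suppose $\min u=m<0$. The strong maximum principle gives $f(m)<0$. Since $F$ is a polynomial bounded above on the left, $f$ has a largest zero $\beta$ below $m$.

For $s_0\in(\beta,m)$, solve $-q''=\lambda f(q)$ with $q(0)=s_0$ and $q'(0)=0$. Since $F(s_0)<F(\beta)\le0$, conservation of energy gives $q<0$ everywhere. The function $q$ rises above $m$. If $s_0$ is close to $\beta$, it first stays below $m$ on an interval longer than $l_1$. Some translate $q(x_1+t)$ therefore touches $u$ from below at an interior point, contradicting the strong maximum principle.

So $u\equiv0$ or $u>0$. A positive solution in a box is monotone in $x_1$ on each side of the midplane [14]. The rounded samples thus have $\lambda^{O(1)}$ possibilities on each of $O(\lambda^{(n-1)/2})$ grid lines.

(i) Let $M_\pm=\sup_{\pm s>0}F(s)$. For even $p$, exactly one of these is infinite. For odd $p$, $M_+-M_-$ is strictly increasing in $\alpha_2$. Outside a null set, we may therefore assume that $0<M_-<M_+$ and that all zeros of $f$ are simple. Let $\beta$ be the largest negative point with $F(\beta)=M_-$. Then (H2) holds and $f'(\beta)<0$.

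Since $F$ exceeds $F(\beta)$ to the right of $\beta$, and the positive part of $f$ grows subcritically, a positive, radially decreasing $w$ exists [15, 16]. Up to dilation it minimizes $\int|\nabla w|^2$ under one integral constraint, so its Morse index is at most one. As $w'<0$, separation of variables shows that the nonradial kernel is spanned by the $\partial_kw$.

The radial kernel has dimension at most one, and a nonzero element $\varphi$ of it changes sign at most once. Hence $\int\varphi w$ and $\int\varphi w^2$ cannot both vanish. It follows that
$$(w,\gamma)\mapsto\Delta w+\sum_{j=1}^p\gamma_jw^j,\qquad\gamma_1<0,$$
is a submersion at every such solution, in a radial Sobolev space of high order. The zeros at which it is a submersion form a second countable manifold of dimension $p$. Sard's theorem for the projection to $\gamma$ shows that the radial kernel is trivial for almost every $\gamma$. Finally, $f\mapsto f(\beta+\cdot)$ is a local diffeomorphism along each simple zero $\beta$, with an inverse of the same form. Thus (H1) holds almost everywhere. ∎

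### 2.3. The boundary layer

Rescale so that $f'(\beta)=-1$, and put
$$W(v)=F(\beta)-F(\beta+v),\qquad W'(v)=v-g(v),\qquad g(v)=O(v^2).$$
Let $L=\sqrt\lambda$ and $b=-\beta$, and let $D$ be a translate of $L\Omega$. Problem (1) becomes
$$\Delta v=W'(v)\ \text{ in }D,\qquad v=b\ \text{ on }\partial D.\tag{2}$$
Write $d_k$ for the distance to the two faces normal to $\mathbf e_k$, and $d=\min_kd_k$.

Under (H2), $W>0$ on $(0,b]$ and $W'(b)\ge0$. The solution of $q'=-\sqrt{2W(q)}$, $q(0)=b$, satisfies $-q'(t)=\kappa_0e^{-t}+O(e^{-2t})$ with $\kappa_0>0$. Boundary layers of this type are classical in smooth domains [17]. We need uniform estimates in a box.

**Lemma 4.** *Assume (H2). There is $c_0\in(0,\frac12)$ such that, for large $L$, problem (2) has a solution $0<v_0\le b$ with the following properties, uniformly in $L$.*

(a) *$v_0+|\nabla v_0|\le Ce^{-0.9d}$ and $|\partial_kv_0|\le Ce^{-c_0d_k}$.*

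(b) *The Dirichlet inverse of $\mathcal L_0=-\Delta+W''(v_0)$ is bounded from $L^\infty$ to $C^1$.*

(c) *$|\partial_kv_0-\partial_k[q(d_k)]|\le C\sum_{j\ne k}e^{-c_0d_j}+o(1)$ as $L\to\infty$, uniformly where $d_k$ is bounded.*

*Proof.* Take the minimal solution between the subsolution $0$ and the supersolution $b$. By minimality, the first eigenvalue $\lambda_1$ of $\mathcal L_0$ is nonnegative.

Minimize $\int\frac12|\nabla v|^2+W(v)$ in a ball $B_r$, subject to $0\le v\le b$ and boundary value $b$. The energy is $O(r^{n-1})$, so the minimum of the minimizer tends to zero as $r\to\infty$. Extended by $b$, each translate of it is a supersolution. Hence $v_0$ is uniformly small where $d$ is large. Comparison with a sum of exponentials gives the first bound in (a).

Next we show $\lambda_1\ge c$. We may assume $\lambda_1\le1$. Let $\varphi>0$ be the eigenfunction with $\int\varphi=1$. For a large $t$ and then a small $t'>0$, the function
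$$\Theta_0=t'-\sum_{\text{faces}}e^{-t\,\mathrm{dist}(\cdot,\text{face})}$$
satisfies $\mathcal L_0\Theta_0\ge c_1>0$ and $\Theta_0\ge-2n$.

Let $x_c$ be the centre of $D$, and set $\Theta_1=L^{-1}(x-x_c)\cdot\nabla v_0$. This function is bounded, is nonnegative on $\partial D$, and satisfies $\mathcal L_0\Theta_1=O(1/L)$. Let $\Sigma_r$ be the part of $\partial D$ within distance $r$ of the faces of codimension two. Since $(-\Delta+C)(b-v_0)\ge0$, Hopf's barrier gives $\Theta_1\ge c(r)$ on $\partial D\setminus\Sigma_r$. Choose $C_r$ so that $\Theta=\Theta_0+C_r\Theta_1\ge0$ there.

The local estimate $|\nabla\varphi(x)|\le C\int_{B_1(x)\cap D}\varphi$ gives $\int_{\Sigma_r}|\partial_\nu\varphi|\le Cr$. By Green's formula,
$$\lambda_1\int\varphi\Theta=\int\varphi\,\mathcal L_0\Theta+\int_{\partial D}\Theta|\partial_\nu\varphi|\ge c_1-CC_r/L-Cr.$$
Taking $r$ small and then $L$ large proves $\lambda_1\ge c$.

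An energy estimate with weight $e^{-2c_0|x-x_0|}$, for small $c_0$, followed by local regularity, now gives
$$|h(x_0)|+|\nabla h(x_0)|\le C\sup_xe^{-c_0|x-x_0|}|\mathcal L_0h(x)|\qquad(h=0\text{ on }\partial D).$$
This proves (b). Apply it to $\partial_kv_0$ cut off near $\{d_k=0\}$. We obtain the second bound in (a), and the same bound for $\nabla\partial_kv_0$ where $d_k\ge2$.

Near the centre of a face, any limit of $v_0$ therefore depends only on $d_k$. It decays and lies in $[0,b]$, so it equals $q(d_k)$. Integrating $\partial_j\partial_kv_0$ towards the centre of the face gives (c). ∎

## 3. Reduction method

### 3.1. A periodic network

Fix an odd integer $a\ge23$, with $c_0a\ge6$ in case (H2). Put
$$\rho=\frac a{a-2}\in(1,1.1),\qquad H=a+n^{-1/2},\qquad\mathbf 1=(1,\dots,1).$$
In the cell $[0,H]^n$ take the points
$$o=\tfrac a2\mathbf 1,\qquad o'=o+n^{-1/2}\mathbf 1,\qquad o-j\mathbf e_k,\qquad o'+j\mathbf e_k\qquad\bigl(1\le j\le\tfrac{a-1}2,\ 1\le k\le n\bigr).$$
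Reflect them repeatedly in the hyperplanes $x_k\in H\mathbb Z$. Call the resulting points *strong sites*, and join two by a *bond* when their distance is one. This gives a connected, $2H\mathbb Z^n$-periodic graph $\Gamma$. Each face of each cell bisects one bond perpendicularly. For $n=2$, $\Gamma$ outlines a tiling by squares and octagons.

A *slot* is the segment from $o-2\mathbf e_2$ to its mirror image in $x_1=0$, or any reflected copy of this segment. It has length $a$. Divide it into $a-2$ *links* of length $\rho$, and call the division points *weak sites*. Bonds and links together form no triangles. Two sites that they do not join are at distance at least $\sqrt2$. We write $\hat x_i$ for the position of site $i$.

A *flow* assigns a vector $\sigma_{ij}=-\sigma_{ji}\in\mathbb R^n$ to each oriented bond. Put
$$(\operatorname{div}\sigma)_i=\sum_j\sigma_{ij},\qquad(\nabla y)_{ij}=y_j-y_i,\qquad\tau_{ij}=\hat x_j-\hat x_i.$$
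Let $\mu=1$ on bonds parallel to an axis, and $\mu=\sqrt n$ on the others. Then $\operatorname{div}(\mu\tau)=0$. Up to a factor, this is the only linear relation among the bond directions at any site. Since $\Gamma$ is connected,
$$\text{a divergence-free flow everywhere parallel to }\tau\text{ is a constant multiple of }\mu\tau.\tag{3}$$

### 3.2. The linear system

Let $Q=\prod_k[0,N_kH]$ with $N_k$ even, and put $N=\max N_k$. All boxes below have aspect ratio bounded in terms of $\Omega$. Call a field *symmetric* if it is equivariant under reflection in every face of $Q$. Such a field lives on the torus $\mathbb T=\mathbb R^n/\prod_k2N_kH\mathbb Z$.

A *state* is a symmetric quadruple $z=(\nabla y,s,\sigma,\zeta)$. Here $y$ is a symmetric vector field on the strong sites, $\zeta$ is one on the weak sites, $s$ is a real constant, and $\sigma$ is a flow with
$$\operatorname{div}\sigma=0,\qquad\sum_{\mathbb T}\sigma\cdot\tau=0.\tag{4}$$
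We regard $z$ as a function on the midpoints of bonds and on the weak sites, with $s$ a constant function on the former. Using the distance on $\mathbb T$, define
$$\|z\|_*^2=\sup_{x_0}\sum_{x\in\mathbb T}(1+|x-x_0|)^{-n+1/2}|z(x)|^2.$$
Then $\|z\|_\infty\le\|z\|_*\le CN^{1/4}\|z\|_\infty$ and $\|1\|_*\ge cN^{1/4}$. Since $n-\frac12>n-1$, a function decaying exponentially away from a coordinate hyperplane has norm bounded independently of $N$.

On each bond let $B=\mu^{-1}(I-\tau\otimes\tau)$, and set
$$\mathcal Mz=(\nabla y-s\tau-B\sigma,\ \zeta).$$

**Lemma 5.** *The map $\mathcal M$ is a bijection from states to symmetric pairs consisting of a flow and a field on the weak sites. Its inverse is bounded in $\|\cdot\|_*$, uniformly in $Q$.*

*Proof.* We may ignore $\zeta$ and work with all periodic flows, since the solution inherits symmetry by uniqueness. Let $\mathcal K$ be the space of flows $\nabla y-s\tau$, with orthogonal projection $\Pi$. Condition (4) says that $\sigma\in\mathcal K^\perp$.

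Decompose into Bloch waves of frequency $\xi$. For $\xi\ne0$, the fibre of $\mathcal K$ consists of the gradients of $\xi$-quasiperiodic fields. As a basis, take the gradients of the coordinate fields supported on one lattice orbit of sites, omitting one orbit, together with
$$|\xi|^{-1}\nabla(e^{\mathrm i\xi\cdot\hat x}\mathbf e_k),\qquad1\le k\le n.$$
As $\xi\to0$ in a direction $\theta$, the latter tend to $\mathrm i(\theta\cdot\tau)\mathbf e_k$. No nontrivial combination of these limits is a periodic gradient. The basis is therefore uniformly independent, and $|\partial_\xi^\alpha\Pi|\le C_\alpha|\xi|^{-|\alpha|}$.

We claim that $B$ is uniformly positive definite on the fibres of $\mathcal K^\perp$. Otherwise a sequence of unit vectors converges to a divergence-free flow parallel to $\tau$. By (3), the limit is $t\mu\tau$ with $t\ne0$, so $\xi\to0$. Along a subsequence with $\xi=0$, this contradicts orthogonality to $\tau$. Along one with $\xi/|\xi|\to\theta$, orthogonality to $(\theta\cdot\tau)\theta$ gives $t\sum\mu(\theta\cdot\tau)^2=0$, again a contradiction.

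The equation $\nabla y-s\tau-B\sigma=G$ thus has the unique solution
$$\sigma=-[(1-\Pi)B(1-\Pi)+\Pi]^{-1}(1-\Pi)G,\qquad\nabla y-s\tau=G+B\sigma.$$
Pairing the last identity with $\mu\tau$ determines $s$. Hence $\mathcal M^{-1}$ is bounded on $\ell^2$, and its symbol satisfies the same derivative bounds as $\Pi$.

Split the symbol into shells $|\xi|\sim2^{-j}$, with $2^j\le CN$. By Poisson summation, the $j$th piece has kernel at most $C2^{-jn}(1+2^{-j}|x-x'|)^{-n-1}$. The mode $\xi=0$ contributes $O(N^{-n})$. The full kernel is therefore $O((1+|x-x'|)^{-n})$.

We finish with Stein's argument for power weights [18]. Let $\varrho=(1+|x-x_0|)^{-n/2+1/4}$. The kernel of $\varrho\mathcal M^{-1}\varrho^{-1}-\mathcal M^{-1}$ is at most
$$C(1+|x-x'|)^{-n}\,|\varrho(x)/\varrho(x')-1|.$$
It passes Schur's test with the function $(1+|x-x_0|)^{-n/2}$. To check this, separate the ranges where $1+|x'-x_0|$ is much smaller than, comparable to, or much larger than $1+|x-x_0|$. In the middle range, the last factor is $O(|x-x'|/(1+|x-x_0|))$. In the other two, use $0<n/2-1/4<n/2$. ∎

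### 3.3. Lyapunov–Schmidt reduction

This step follows the scheme of [5, 6, 13]. Recall that $w(r)\sim\kappa_1r^{-(n-1)/2}e^{-r}$ with $\kappa_1>0$, and $w'/w\to-1$.

We work either in $D$ under (H2), or in $\mathbb R^n$ with $v_0=0$. Let $R$ be large. Let $X=\{x_i\}$ have mutual distances, and distances to the boundary, at least $0.9R$. Cut off $w$ smoothly between the radii $2R/3-1$ and $2R/3$ to obtain $\bar w$, and put $U=\sum_i\bar w(\cdot-x_i)$. Let $Z_i=(\chi\nabla w)(\cdot-x_i)$, where $\chi\ge0$ is a fixed radial bump in the unit ball.

**Lemma 6.** *There is a unique small pair $(\phi,(c_i))$, with $\phi=0$ on the boundary and $\int\phi Z_i=0$, such that $\psi=U+\phi$ satisfies*
$$-\Delta\psi+W'(v_0+\psi)-W'(v_0)=\sum_ic_i\cdot Z_i.\tag{5}$$
*It depends continuously on $X$, and $\|\phi\|_{C^1}+\sup|c_i|\le Ce^{-2R/3}$. In $\mathbb R^n$ the bound also holds in $C^2$. Moreover:*

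(a) *For two configurations in $\mathbb R^n$, let $\delta_i=\min(1,|x_i-x_i'|)$, with $\delta_i=1$ if the label $i$ occurs in only one. Then*
$$|\phi-\phi'|(x)+|\nabla(\phi-\phi')|(x)\le Ce^{-2R/3}\sup\delta_ie^{-|x-x_i|/R},$$
*where the supremum runs over the points of both configurations.*

(b) *If a configuration in $D$ and one in $\mathbb R^n$ agree in $\{x\in D:d(x)>R/3\}$, the left side is at most $Ce^{-2R/3}e^{-d(x)/R}$ in $D$.*

*Proof.* Consider the linear map
$$(\phi,c)\mapsto\Bigl((-\Delta+W''(v_0+U))\phi-\sum c_i\cdot Z_i,\ \bigl(\textstyle\int\phi Z_i\bigr)_i\Bigr).$$
For a single uncut spike in $\mathbb R^n$, it is Fredholm of index zero on bounded functions. It is also injective: a kernel element decays, testing with $\nabla w$ gives $c=0$, and (H1) gives $\phi=0$. Away from the spikes, the operator is close to $\mathcal L_0$.

Patch these local inverses with cutoffs that vary at distances between $R/6$ and $R/3$ from the centres. The commutators are $O(1/R)$, and the changes of potential are exponentially small. The patched operator is a left and right inverse up to errors of norm $O(1/R)$. So the map has a uniformly bounded inverse from $L^\infty\times\ell^\infty$ to $C^1\times\ell^\infty$. Conjugation by $e^\varphi$, with $|\nabla\varphi|+|\Delta\varphi|\le C/R$, is another $O(1/R)$ perturbation. The bound therefore holds with these weights too.

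The residual of $U$ comes from the cutoff, from products of two spikes, and from $v_0U$. It is $O(e^{-2R/3})$. The contraction principle and local regularity give the first assertions.

For (a), subtract the two equations and the two sets of constraints. The right sides are bounded by $Ce^{-2R/3}\delta_i$ within distance $R$ of $x_i$ or $x_i'$, plus $Ce^{-2R/3}|\phi-\phi'|$. Apply the weighted bound and absorb the last term. For (b), first cut off the whole-space correction near $\partial D$. The additional right side is $O(e^{-2R/3})$ for $d\le R$ and $O(e^{-0.9d})$ elsewhere, and the same argument applies. ∎

Define
$$P=W(v_0+\psi)-W(v_0)-W'(v_0)\psi,\qquad T=\bigl(\tfrac12|\nabla\psi|^2+P\bigr)I-\nabla\psi\otimes\nabla\psi,$$
and $\tilde g=g(v_0+\psi)-g(v_0)-g'(v_0)\psi$. Let $V_i$ be the Voronoi cell of $x_i$ in the domain. Multiplying (5) by $\nabla\psi$ gives the *force* on $x_i$:
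$$\mathcal F_i:=\int(c_i\cdot Z_i)\nabla\psi=\int_{\partial V_i}T\nu+\int_{V_i}\tilde g\,\nabla v_0.\tag{6}$$
The matrix $\int Z_i\otimes\nabla\psi$ is close to a positive multiple of $I$. Thus $v_0+\psi$ is an exact solution when all the forces vanish.

### 3.4. The reduced equation

Fix a diagonal matrix $A$ with $|A-I|\le1/R$. A *pattern* for $Q$ is a symmetric function $\omega$ from the slots to $\{0,1\}$ that vanishes on slots crossing $\partial Q$. Given a pattern and a state with $\|z\|_\infty\le\varepsilon$, put
$$x_i=R(A\hat x_i+y_i)$$
at the strong sites. In each slot with $\omega=1$, space the weak centres equally between its two end centres and then add $\zeta$. Leave the other slots empty. For large $R$,
$$|x_j-x_i-R(\hat x_j-\hat x_i)|\le C\varepsilon R|\hat x_j-\hat x_i|.\tag{7}$$
For two such pairs, possibly belonging to different boxes, write
$$\mathcal D(x)=\sum_{x'}e^{-c|x-x'|}\bigl(|z-z'|+|\omega-\omega'|\bigr)(x'),$$
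where slots are located at their midpoints and the sum extends over $\mathbb R^n$.

**Lemma 7.** *If $\varepsilon$ is small and then $R$ is large, there is a map $G(z,\omega)$, commuting with the reflections, with the following properties.*

(a) *If $\mathcal Mz=G(z,\omega)$, then $\psi$ solves $\Delta\psi=W'(\psi)$ in $\mathbb R^n$.*

(b) *$\|G(0,\omega)\|_\infty\to0$ as $R\to\infty$, uniformly in $\omega$ and $A$.*

(c) *$|G(z,\omega)-G(z',\omega')|\le C\varepsilon\mathcal D$, with $C,c$ independent of $\varepsilon$, $R$ and the boxes.*

*Proof.* **Step 1: fluxes.** Define
$$\Psi(t)=2\int_{\mathbb R^{n-1}}\bigl(w^2+|\nabla_{x'}w|^2\bigr)(t/2,x')\,dx',\qquad\Phi(x)=\Psi(|x|)\frac x{|x|}.$$
The asymptotics and the radial equation of $w$ give $\Psi'/\Psi\to-1$ and $|\Psi''|+|\Psi'''|\le C\Psi$ for large $t$.

Let $S_{ij}=-S_{ji}$ be the flux of $T$ through the facet between $V_i$ and $V_j$. Put $E_{ij}=S_{ij}-\Phi(x_j-x_i)$ if $i,j$ are joined by a bond or link, and $E_{ij}=S_{ij}$ otherwise. Set $E_{ij}=0$ if a site is absent. Only pairs at bounded reference distance contribute. We claim
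$$|E_{ij}|\le Ce^{-1.15R},\qquad|E_{ij}-E_{ij}'|\le Ce^{-1.15R}\mathcal D(\hat x_i).\tag{8}$$

On every facet, $U$ and its first two derivatives are $O(e^{-(1-C\varepsilon)R/2})$. The terms containing $\phi$ thus contribute $O(R^Ce^{-(7/6-C\varepsilon)R})$.

Since $4/3<\sqrt2$, only joined spikes have overlapping supports. So $U$ vanishes on the facets of all other pairs. For a joined pair, the absence of triangles shows that the facet contains the whole intersection of the bisector with the two supports, and that no third spike contributes there. On this set $U=2\bar w$ and $\partial_\nu U=0$. Its flux is therefore $\Phi(x_j-x_i)$, up to cubic and cutoff errors. These errors are functions of $x_j-x_i$ of size $O(e^{-1.3R})$ in $C^1$. This proves the first bound.

The second bound follows from the first if the patterns differ near $i$. Otherwise translate the configurations so that $x_i=x_i'$. Each displacement $|x_k-x_k'|$ is then at most $CR$ times a sum of $|z-z'|$ along a path of length $O(1+|\hat x_k-\hat x_i|)$. Lemma 6(a) controls the change of $\phi$.

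The bisector moves in a Lipschitz manner. So do the boundaries of the facet within it, because three $0.9R$-separated points on a sphere of radius $O(R)$ are uniformly non-collinear. By the $C^2$ bound on $\phi$, these changes cost only powers of $R$. This proves (8).

**Step 2: weak sites.** In an occupied slot, let $\mathbf b$ be the vector between its end centres divided by $a-2$. The equations $\mathcal F_j=0$ read
$$\Phi(\mathbf b+\zeta_{j+1}-\zeta_j)-\Phi(\mathbf b+\zeta_j-\zeta_{j-1})=-\sum_iE_{ji},$$
with $\zeta=0$ at the ends. Divide by $\Psi(|\mathbf b|)$. The derivative of the left side at $\zeta=0$ is the discrete Dirichlet Laplacian times a matrix with eigenvalues $-1+o(1)$ and $1/|\mathbf b|$.

The left side therefore has a local inverse on a ball of radius $R^{-3}$. This inverse vanishes at zero and has $C^2$ norm at most $R^C$, jointly in its argument and in $\mathbf b$. Since $\rho<1.1$, the normalized right side is $O(e^{-0.04R})$. Applying the inverse turns the equations into $\zeta=G_2(z,\omega)$. The map $G_2$ satisfies (8) with a smaller positive exponent.

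**Step 3: strong sites.** Attach each weak site to the nearer end of its slot, and add its force to the force at that end. Apart from the terms $\Phi$ on bonds, the total force at $i$ is a sum $\sum_j\tilde E_{ij}$ of antisymmetric terms between nearby strong sites. These consist of the $E_{ij}$ and the terms $\Phi$ on links.

Route $\tilde E_{ij}$ from $i$ to $j$, dividing it equally among the shortest paths in $\Gamma$. This gives a flow $\Psi_sh$ with divergence $\sum_j\tilde E_{ij}$, where $\Psi_s=\Psi(R(1+s))$. If $\varepsilon\ll\rho-1$, then $h$ also satisfies (8) with a smaller positive exponent.

Put $J=\mu\tau+\sigma-h$. By (4), all total forces vanish if $\Phi(R(A\tau+\nabla y))=\Psi_sJ$ on every bond. This is equivalent to
$$A\tau+\nabla y=\Lambda(|J|,s)\frac J{|J|},\qquad\Lambda(t,s)=R^{-1}\Psi^{-1}(t\Psi_s).\tag{9}$$
Because $\Psi'/\Psi\to-1$, we have $\Lambda\to1+s$ in $C^1$ as $R\to\infty$. Set
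$$G_1=\Lambda(|J|,s)\frac J{|J|}-A\tau-s\tau-B\sigma,\qquad G=(G_1,G_2).$$
Then (a) holds. The function $(1+s)J/|J|-\tau-s\tau-B(J-\mu\tau)$ vanishes to second order at $(J,s)=(\mu\tau,0)$. Together with the bounds on $h$ and $G_2$, this gives (b) and (c). ∎

Convolution with an exponentially decaying kernel is bounded in $\|\cdot\|_*$. We now fix $\varepsilon$ so small that, for every box and pattern,
$$\mathcal M^{-1}G(\cdot,\omega)\text{ has Lipschitz constant at most }\tfrac12\text{ in }\|\cdot\|_*\text{ on }\{\|z\|_\infty\le\varepsilon\}.\tag{10}$$

## 4. Uniform spacing by a multilevel method

For a fixed box, Lemma 7 and (10) solve the reduced equation for every pattern once $R$ is large. However, the required $R$ grows with the box. We remove this dependence by keeping only patterns whose solutions nearly agree close to the boundary of a cube. Comparing a boundary count with a volume count in this way goes back to Moore's Garden of Eden theorem [19].

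### 4.1. Passing between levels

Call a pattern *$\eta$-good* if $\mathcal Mz=G(z,\omega)$ has a solution with $\|z\|_\infty\le\eta$. Let $\mathcal P(Q,\eta)$ be the number of such patterns, and put $Q_\ell=[0,\ell H]^n$.

**Lemma 8.** *There are $C_1$ and $\ell_*$, independent of $R$ and $A$, with the following property. Let $\ell\ge\ell_*$ be even, let $\eta\le\varepsilon/2$, and let each $N_k\le\ell^3$ be a multiple of $\ell$. Then*
$$\frac{\log\mathcal P(Q,\eta+1/\ell)}{N_1\cdots N_n}\ge\frac{\log\mathcal P(Q_\ell,\eta)}{\ell^n}-C_1\ell^{-1/2}.$$

*Proof.* Put $t=\ell^{1/4}$. The hyperplanes $x_k\in\ell H\mathbb Z$ cut space into *tiles*. Call the $t$-neighbourhood of these hyperplanes the *collar*.

Choose a solution for each $\eta$-good pattern of $Q_\ell$. Symmetry gives $|y|\le C\ell$. Record $\omega$ in the collar. Also record $s$ and the values of $y,\sigma,\zeta$ in the collar, to precision $e^{-t}$. By symmetry, the number of possible records is at most
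$$(C\ell e^t)^{C\ell^{n-1}t}\le\exp(C_1\ell^{n-1/2}).$$
So some family $\mathcal B$ of at least $\mathcal P(Q_\ell,\eta)\exp(-C_1\ell^{n-1/2})$ patterns has a common record.

Assign an arbitrary member of $\mathcal B$ to each tile of $Q$, and extend the assignment by reflection. In the collar, use the data of one fixed member, and take $s$ from that member too. In the rest of each tile, use the data $\omega,y,\sigma,\zeta$ of the assigned member. This gives a pattern $\omega$ for $Q$ and a quadruple $\tilde z$. Different assignments give different patterns. Within distance $t-2$ of any tile, $\omega$ equals the assigned pattern, and $\tilde z$ differs from the assigned solution by $O(e^{-t})$.

We must restore (4). We have $\operatorname{div}\tilde\sigma=O(e^{-t})$. For each member of $\mathcal B$, symmetry shows that $\sum\sigma\cdot\tau$ vanishes on every tile, when crossing bonds have weight $\frac12$. Hence $\sum_{\mathbb T}\tilde\sigma\cdot\tau=O(\ell^Ce^{-t})$. The discrete Poincaré inequality gives $\|\Pi\tilde\sigma\|_2\le\ell^Ce^{-t}$. Subtracting $\Pi\tilde\sigma$ makes $\tilde z$ a state.

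Now compare, on each tile, with the assigned exact solution. Lemma 7(c) gives
$$\|\mathcal M\tilde z-G(\tilde z,\omega)\|_*\le\ell^Ce^{-ct}.$$
By Lemma 5 and (10), there is an exact solution within $C\ell^Ce^{-ct}$ of $\tilde z$. For $\ell\ge\ell_*$, its supremum norm is at most $\eta+1/\ell$. There are $N_1\cdots N_n/\ell^n$ tiles in $Q$, so the claim follows. ∎

**Theorem 9.** *For each $\eta\in(0,\varepsilon/2]$ there are $\ell_0$ and $R_0$ with the following property. Let $R\ge R_0$, let $\ell\ge\ell_0$ be a power of two, and let each $N_k\le\ell^3$ be a multiple of $\ell$. Then*
$$\mathcal P(Q,\eta)\ge2^{N_1\cdots N_n/8}.$$

*Proof.* Choose a power of two $\ell_0\ge\max(4,\ell_*)$ so that $\ell_j=2^j\ell_0$ satisfies
$$\sum_j\ell_j^{-1}\le\eta/2,\qquad C_1\sum_j\ell_j^{-1/2}\le\tfrac18\log2.$$
The cube $Q_{\ell_0}$ contains $(\ell_0/2-1)\ell_0^{n-1}\ge\ell_0^n/4$ slots. By Lemma 7(b) and (10), all its patterns are $\eta/2$-good for large $R$. Apply Lemma 8 from $Q_{\ell_j}$ to $Q_{\ell_{j+1}}$ until $\ell_j=\ell$, and then once more to reach $Q$. ∎

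### 4.2. Entire solutions and the odd case

We first check that different patterns give separated solutions. Let $\delta_0=\frac12\max w$, and suppose that two of the functions $\psi$ differ by less than $\delta_0$ on $RAQ$. Then their centres in $RAQ$ match bijectively, within a distance independent of $R$.

By (7), the strong centres are exactly those having another centre within distance $(1+\rho)R/2$. The matching therefore preserves strong sites, bonds and bond directions. The part of $\Gamma$ in $Q$ is connected, so the matching acts on it by a translation. This part is finite, so the translation is zero. The weak centres then show that the two patterns coincide.

*Proof of Theorem 2.* Take $A=I$, $\eta=\varepsilon/2$, $R=R_0$ and $Q=Q_\ell$, where $\ell$ is the largest power of two with $R\ell H\le r$. Theorem 9 and Lemma 7(a) give $e^{cr^n}$ uniformly bounded, $\delta_0$-separated solutions. Each is periodic and satisfies $\psi\ge-Ce^{-2R/3}$. A negative minimum is impossible, because $W'<0$ just to the left of zero. The strong maximum principle gives $\psi>0$. ∎

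*Proof of Theorem 1 under (H2′).* The part of $\Gamma$ in one cell is a tree. Give its sites alternating signs, and extend the signs oddly across the hyperplanes $x_k\in H\mathbb Z$. Since $a-2$ is odd, the signs can also alternate along every slot. Use these signs in $U$ and in the $Z_i$.

On the bisector of a joined pair we now have $U=0$, and the main flux is $-2\nu\int(\partial_\nu w)^2$. Replace $\Psi(t)$ by $2\int(\partial_1w)^2(t/2,x')\,dx'$, which has the same stated properties, and change the sign of every force. Lemmas 6–8 and Theorem 9 are otherwise unchanged. By uniqueness, $\psi$ is odd across the faces of $RAQ$, so it vanishes there.

Fix $\eta=\varepsilon/2$ and $R=R_0$. For large $L$, choose a power of two $\ell\in[\sqrt L,2\sqrt L)$. Choose multiples $N_k$ of $\ell$ and $A_k=1+O(L^{-1/2})$ with $RA_kN_kH=Ll_k$. Theorem 9 gives $e^{cL^n}$ separated solutions. ∎

### 4.3. Attaching the network to the boundary layer

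*Proof of Theorem 1 under (H2).* We will choose $\eta$, then $R$, and then let $L$ be large. Choose $\ell,N_k,A$ as above, but now with $R(A_kN_kH+1)=Ll_k$, and put
$$D=\prod_k\bigl(-R/2,\ RA_kN_kH+R/2\bigr).$$
Given a state and a pattern, keep only the sites in $Q$ and apply Lemma 6 in $D$.

Let $\hat d_k(i)$ be the distance from $\hat x_i$ to the faces of $Q$ normal to $\mathbf e_k$, and let $\hat d=\min_k\hat d_k$. Call $i$ a *contact site* if $\hat d(i)=\frac12$. Such a site has one bond crossing $\partial Q$, and
$$d(x_i)=\tfrac R2\bigl(1+|A\tau+\nabla y|\bigr)\tag{11}$$
on that bond. Its reference distance to the other faces is at least $a/2$. All remaining centres satisfy $d(x_i)\ge1.9R$.

**Step 1: forces.** We have $P=W(\psi)+O(v_0\psi^2)$, and $v_0\psi^2=O(e^{-1.3R})$ on the facets. So the first bound in (8) holds for the flux errors $E^D_{ij}$ in $D$. Lemmas 4(a) and 6(b) give
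$$|E_{ij}^D-E_{ij}|\le Ce^{-1.15R}e^{-c\hat d(i)}.$$
We claim that the other terms of (6) equal
$$\kappa e^{-d(x_i)}\nu\,\mathbf 1_{\{i\text{ is a contact site}\}}+r_i,\qquad|r_i\cdot\mathbf e_k|\le Ce^{-1.15R}e^{-\hat d_k(i)},\tag{12}$$
where $\nu$ is the outward normal of the nearest face and $\kappa>0$.

On $\partial D$ we have $T\nu=-\frac12|\nabla\phi|^2\nu$. This is normal to the face and is $O(e^{-4R/3})$, so it belongs to $r_i$. On $V_i$,
$$|\tilde g|\le C\psi^2\le C\bigl(e^{-2|x-x_i|}+e^{-4R/3}\bigr).$$
By Lemma 4(a) and $c_0a\ge6$, the integral $\int_{V_i}\tilde g\,\partial_kv_0$ is $O(e^{-1.2R})$, except for the normal component at a contact site. It is also at most $R^Ce^{-c_0(d_k(x_i)-CR)}$. These two bounds give the required estimate.

For the exceptional component, write $w_i=w(\cdot-x_i)$. On $V_i$,
$$|\tilde g-g(w_i)|\le C\bigl(v_0w_i^2+e^{-0.45R}w_i+e^{-4R/3}\bigr).$$
At a cost $O(e^{-1.2R})$, we may therefore replace $\tilde g$ by $g(w_i)$ and $V_i$ by $B_{0.45R}(x_i)$. In this ball, Lemma 4(c) gives $\partial_\nu v_0=\kappa_0e^{-d}+O(e^{-2d}+e^{-2R})$ for large $L$. This proves (12), with
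$$\kappa=\kappa_0\int g(w)e^{x_1}\,dx.$$
To see that $\kappa>0$, integrate $-\Delta w+w=g(w)$ over $x'$ and solve the resulting ordinary differential equation. We find
$$\int g(w)e^{x_1}\,dx=2\lim_{t\to\infty}e^t\int w(t,x')\,dx',$$
which is positive by the asymptotics of $w$.

**Step 2: the modified equation.** Repeat Steps 2 and 3 of Lemma 7, using shortest paths inside $Q$ and including $r_i$ in the weak equations. Route the $k$th component of $r_i$ to a nearest bond crossing a face normal to $\mathbf e_k$, and out through that bond. For a weak site, start from its attached strong site.

These paths have length $O(1+\hat d_k(i))$. By (12), the resulting flow is $O(e^{-1.15R}e^{-c\hat d})$. It is normal on the crossing bonds, so it extends symmetrically. We obtain maps $h^D$ and $G_2^D$ that differ from $h$ and $G_2$ by $o(1)e^{-c\hat d}$ as $R\to\infty$.

Put $J=\mu\tau+\sigma-h^D$. On interior bonds, impose (9). On a crossing bond, symmetry makes $J$ a positive multiple of $\tau$, and we impose $\kappa e^{-d(x_i)}=\Psi_s|J|$. By (11), this is (9) with $\Lambda$ replaced by
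$$-1-\frac2R\log\frac{\Psi_s|J|}\kappa=1+2s+o(1).$$
Thus $v_0+\psi$ solves (2) whenever $\mathcal Mz=G^D(z,\omega)$, for a continuous symmetric map $G^D$ with
$$|G^D-G|\le(C|s|+o(1))e^{-c\hat d}\quad\text{in }Q.$$
By our choice of norm, $\|G^D-G\|_*\le C|s|+o(1)$, uniformly in $N$.

**Step 3: a fixed point.** Let $\omega$ be $\eta$-good, with solution $z^\omega$. On the ball $\|z-z^\omega\|_*\le\varepsilon/2$ we have $\|z\|_\infty\le\varepsilon$ and $|s|\le\eta+CN^{-1/4}$. Lemma 5 and (10) give
$$\|\mathcal M^{-1}G^D(z,\omega)-z^\omega\|_*\le\varepsilon/4+C_2\bigl(\eta+N^{-1/4}+o(1)\bigr),$$
with $C_2\ge1$ independent of $\eta$, $R$ and $L$. Fix $\eta=\varepsilon/(8C_2)$ and then a large $R\ge R_0$. For all large $L$, the right side is at most $\varepsilon/2$. Brouwer's theorem gives a fixed point, and hence a solution of (2).

Theorem 9 supplies $2^{N_1\cdots N_n/8}\ge e^{cL^n}$ good patterns. The corresponding solutions are uniformly bounded. They share the same $v_0$, so they are $\delta_0$-separated by the argument of Section 4.2. ∎

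## 5. Examples

We use two known cases of (H1). The ground state of $\Delta w-w+w^p=0$ is non-degenerate for subcritical $p$ [20]. For $p>m>1$ and $n\ge2$, the equation $\Delta w-\theta w+w^m-w^p=0$ has a non-degenerate ground state whenever $\theta>0$ and the primitive of the nonlinearity is positive somewhere on $(0,\infty)$ [21, Theorem 2].

**Example 1 (Quadratic problems).** Let $2\le n\le5$. The polynomial $u^2-1$ satisfies (H1) and (H2) with $\beta=-1$. After scaling, the Dirichlet problem $-\Delta u=u^2-t$ in a box has at least $\exp(ct^{n/4})$ solutions for large $t$. Theorem 1 also applies to the logistic nonlinearity $u-u^2$, after replacing $u$ by $-u$.

**Example 2 (Allen–Cahn equation with unequal wells).** Let $f=u+\gamma u^2-u^3$ with $\gamma\ne0$, and assume $\gamma>0$ by symmetry. If $\beta=-b$ is the negative zero, then $f(\beta+v)=-v(v-b)(v-b')$ with $b'>2b$. This scales to $-\theta v+v^2-v^3$ with $\theta=bb'/(b+b')^2<2/9$. So (H1) and (H2) hold in every dimension $n\ge2$. The maximum principle bounds all solutions, so for large $K$ the amplitude restriction in $\mathcal N$ is void.

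**Example 3 (Schrödinger nonlinearities).** Assumptions (H1) and (H2′) hold for $u^3-u$ when $n=2,3$. They hold for $-\theta u+u^3-u^5$ when $0<\theta<3/16$ and $n\ge2$. Theorem 2 shows that the positive bounded entire solutions of these equations already carry positive entropy.

**Example 4 (Nagumo equation).** Let $f=u(1-u)(u-\theta)$ with $0<\theta<\frac12$. Then (H1) holds with $\beta=0$, so Theorem 2 applies. But $F<0$ on the negative half-line, and Theorem 3(ii) gives $\log\mathcal N=o(\lambda^{n/2})$. Hence (H1) alone does not suffice for Theorem 1.

## 6. Conclusion

For the polynomials treated here, the number of distinguishable solutions grows exponentially with the rescaled volume of the box. No complete enumeration can avoid this cost. The growth requires neither variable coefficients nor a complicated domain.

Our upper bound is at fixed amplitude and resolution, and it does not show that the full solution set is finite. The boundary argument uses flat faces, so curved domains are not covered. Nor does the method cover the balanced Allen–Cahn nonlinearity $u-u^3$ or the Lane–Emden nonlinearity $u^3$, since neither satisfies (H1).
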